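\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{Winning Pushdown Parity Games without a Stack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parity games on pushdown graphs can be won with pushdown strategies. We ask whether the stack can be dropped in a given game when the strategy observes every transition of the play. For two stack symbols we prove that this is undecidable, already for safety games, and that it remains so if the strategy may use one counter. For one stack symbol, that is, for one-counter parity games with unit updates, the existence of a finite-state winning strategy is PSPACE-complete. So is the question whether a blind or a visibly one-counter parity game has a winning strategy of its own format. These are the two cases in which Fridman (2010) showed that such a strategy need not exist. Finally, we give a one-counter game with a stair parity condition that is won with a stack but by no one-counter strategy. This refutes one case of Fridman's main theorem.
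\end{abstract}

\section{Introduction}

A controller for a reactive system has to answer the actions of its environment, one at a time and forever, so that a specification is met. Church \cite{Church} asked when this can be done by a finite automaton. The problem is usually viewed as an infinite game between Player~0, the controller, and Player~1, the environment. For regular specifications, B\"uchi and Landweber \cite{BL} showed that the winner always has a finite-state winning strategy. Systems with recursion lead to games on the configuration graphs of pushdown machines. There the winner has a pushdown strategy, by a theorem of Walukiewicz \cite{Wal}.

Fridman \cite{Fri} compared the format of a pushdown game with the format of its winning strategies, for six types of machines and for both parity and stair parity conditions. His main theorem states that for four types a strategy of the same type always suffices. For blind and for visibly one-counter games he gave counterexamples. In both of them the counter available to the strategy is of no use, and the strategy is in effect a finite automaton.

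This leads to a question about single games: \emph{can a given pushdown game be won without a stack?} In terms of programs, Walukiewicz's theorem says that a controller can be added to a recursive program by means of new global and local variables. The modular strategies of Alur, La Torre and Madhusudan \cite{ALM} use local variables only. We ask whether global variables are enough.

The closest earlier result is due to L\"oding and Repke \cite{LR}. They proved that the existence of a finite-state winning strategy is undecidable for safety games defined by one-counter automata or by visibly pushdown automata. In their setting the strategy reads the letters of the play, but not the transitions that the automaton takes on them. A finite-state strategy thus faces a game with hidden control states. For games on graphs one normally lets the strategy see the moves. This is the special case in which every transition has its own letter, and their theorem does not settle it.

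We settle it for every size of the stack alphabet. With two stack symbols the problem is undecidable, even if the strategy also sees the top of the stack and has a counter of its own (Theorem~\ref{thm:undec}). With one stack symbol it is PSPACE-complete for parity conditions (Theorem~\ref{thm:counter}). So for counters the undecidability is caused by hiding the transitions, and for stacks it is not. The second result also decides which parity games of Fridman's two exceptional types have a strategy of their own type (Corollary~\ref{cor:formats}). For stair parity conditions we show that a one-counter game may need a real stack (Theorem~\ref{thm:stair}), contrary to \cite[Theorem~9(4)]{Fri}.

The undecidability has an information-theoretic source. By his choices Player~0 can influence what is written on the stack of the game, so he may try to use that stack as his own memory. We construct games in which he must store one bit per round in this way. He succeeds exactly if the nondeterminism of a certain finite automaton can be resolved by finitely many tokens of which at least half accept each word, and we show that this property is undecidable.

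Several ideas from other work enter the proofs. Resolving nondeterminism with several tokens goes back to explorable automata \cite{HK}, where one accepting token is enough. Paul et al.\ \cite{PPS} use acceptance thresholds to force a memoryless random resolver to split evenly. Our tests play a similar role, but our reduction rests on the finiteness of the number of tokens. Placing counter values on a parabola is an idea of Monniaux \cite{Mon}. For one counter we adapt to games the approximation modulo $N$ of Czerwi\'nski and Lasota \cite{CL}. Its treatment of infinite plays is related to the basic separators of Baumann, Meyer and Zetzsche \cite{BMZ}. Two-way word automata were applied to one-counter games by Serre \cite{Serre} and to unknown counter parameters by Bollig, Quaas and Sangnier \cite{BQS}.

Section~\ref{sec:prelim} fixes the definitions and states the results. Section~\ref{sec:committees} treats the token problem, and Section~\ref{sec:proofs} contains the proofs of the theorems. We close with two open questions.

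\section{Preliminaries and Main Results}\label{sec:prelim}

We write $\N=\{0,1,\dots\}$ and $[k]=\{0,\dots,k-1\}$. The reverse of a word $w$ is $w^R$. A stack content over $\Gamma$ is a word in $\Gamma^*\bot$ with the top on the left, and $\Gamma_\bot=\Gamma\cup\{\bot\}$.

\subsubsection*{Games and Strategies}

\begin{definition}
A \emph{pushdown game} consists of a finite set of states $Q$ partitioned into $Q_0$ and $Q_1$, an initial state $q_{in}$, a finite stack alphabet $\Gamma$, a finite set $E$ of edges, and a priority function $col\colon Q\to[k]$. An edge has a source, a target, a \emph{guard} contained in $\Gamma_\bot$, and one of the operations push$(A)$ for $A\in\Gamma$, pop, and skip. The guard of a pop edge does not contain $\bot$.
\end{definition}

An edge is \emph{executable} in a configuration $(q,\gamma)$ if its source is $q$ and the top of $\gamma$ lies in its guard. It is \emph{unguarded} if its guard is $\Gamma_\bot$. A play starts in $(q_{in},\bot)$, and in a state of $Q_i$ Player~$i$ chooses an executable edge. A player who cannot move loses. A \emph{history} is a finite prefix of a play, written as a sequence of edges. The priority of an edge is that of its target.

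In a \emph{parity game}, Player~0 wins an infinite play if the least priority seen infinitely often is even. If all priorities are $0$ we speak of a \emph{safety game}. A position of a play is a \emph{step} if the stack is never lower at a later position. In a \emph{stair parity game} \cite{LMS}, the parity condition is applied to the states at the steps only.

A \emph{strategy} for Player~0 is a map $\sigma\colon E^*\to E$. It is \emph{winning} if it proposes an executable edge after each history that is consistent with $\sigma$ and ends in $Q_0$, and if Player~0 wins all infinite plays consistent with $\sigma$.

A \emph{pushdown strategy} is given by a deterministic pushdown machine with input alphabet $E$ and a map from its states to $E$. The machine may have $\varepsilon$-transitions. After reading a consistent history it must come to rest, and its state then determines the proposed edge. A \emph{one-counter strategy} has one stack symbol besides $\bot$, and a \emph{finite-state strategy} has no stack. An \emph{informed} strategy receives with each edge the new top symbol of the stack of the game.

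\subsubsection*{Formats and Main Results}

\begin{theorem}\label{thm:undec}
From a two-counter machine $M$ one can compute a pushdown safety game with two stack symbols, won by Player~0, such that:
\begin{enumerate}
\item if $M$ halts, then Player~0 has a finite-state winning strategy;
\item if $M$ does not halt, then he has no one-counter winning strategy, not even an informed one.
\end{enumerate}
In this game only pop edges are guarded, no push follows a pop, and all stack operations are made by Player~1.
\end{theorem}

Halting of two-counter machines started with empty counters is undecidable \cite{Minsky}. Hence it is undecidable whether a pushdown safety game has a finite-state winning strategy. The same holds for every format between finite-state and one-counter strategies. Since one can check whether a given finite-state strategy wins a pushdown safety game, there is also no computable bound on the number of states needed when finitely many suffice.

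A \emph{one-counter game} is a pushdown game with $|\Gamma|=1$. Its stack is a number, each edge has an \emph{effect} in $\{-1,0,1\}$, and each edge has a \emph{zero guard}, a \emph{positive guard}, or is unguarded.

\begin{theorem}\label{thm:counter}
It is PSPACE-complete to decide whether Player~0 has a finite-state winning strategy in a given one-counter parity game. If he has one, he has one with at most exponentially many states. Both statements also hold for informed strategies.
\end{theorem}

In \cite{Fri}, games and strategies are deterministic machines over a common alphabet, and a strategy reads and outputs letters. A one-counter machine is \emph{blind} if every transition available with counter zero is also available, with the same target, effect and output, when the counter is positive. In a \emph{visibly} one-counter machine, each letter is a call, which increments the counter, a return, which decrements it unless it is zero, or an internal letter, which leaves it unchanged. Only transitions on returns may depend on the counter. We keep the convention that a player who cannot move loses.

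\begin{corollary}\label{cor:formats}
The following problems are PSPACE-complete.
\begin{enumerate}
\item Given a blind one-counter parity game, does Player~0 have a blind one-counter winning strategy?
\item Given a visibly one-counter parity game, does he have a visibly one-counter winning strategy over the same partitioned alphabet?
\end{enumerate}
\end{corollary}

Call a pushdown strategy \emph{layered} if its stack symbols can be listed as $A_1,\dots,A_d$ so that, on consistent histories, its stack always lies in $A_d^*\cdots A_1^*\bot$. One-counter strategies are the case $d=1$.

\begin{theorem}\label{thm:stair}
There is a one-counter stair parity game with seven states and four priorities that Player~0 wins with a pushdown strategy, but with no layered one. In particular he has no one-counter winning strategy. With one letter for each edge, the game is both blind and visibly one-counter.
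\end{theorem}

\section{Committees of Resolvers}\label{sec:committees}

Let $\A=(P,\Sigma,p_0,\Delta,F)$ be a nondeterministic finite automaton (NFA). We always assume that $\Delta(p,a)\neq\emptyset$ for all $p$ and $a$.

\begin{definition}
A \emph{resolver} for $\A$ is a map $r\colon\Sigma^*\to P$ with $r(\varepsilon)=p_0$ and $r(wa)\in\Delta(r(w),a)$. A \emph{committee} is a nonempty finite list of resolvers, repetitions allowed, such that for every word $w$ at least half of its members $r$ satisfy $r(w)\in F$.
\end{definition}

If a committee of size $k$ exists, then one exists whose members are computed by a deterministic finite automaton. Indeed, consider the $k$-tuples of states that the committee reaches. For each such tuple and each letter, some successor tuple is also reached, and we can fix one.

\begin{theorem}\label{thm:committee}
From a two-counter machine $M$ one can compute an NFA that has a committee if and only if $M$ halts.
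\end{theorem}

The proof passes through an intermediate model. A \emph{linear system} of dimension $d$ has finitely many locations, an initial location $l_0$, an initial vector $v_0\in\{-1,0,1\}^d$, and finitely many \emph{rules}. A rule leads from one location to another and carries finitely many constraints $\varphi(v,v')\geq0$. Here $\varphi$ is a linear form on $\Q^d\times\Q^d$ with integer coefficients and no constant term. An \emph{invariant} is a set $I$ of pairs $(l,v)$ with $v\in([-1,1]\cap\Q)^d$ such that:
\begin{itemize}
\item $(l_0,v_0)\in I$;
\item for each $(l,v)\in I$ and each rule from $l$ to a location $l'$, there is $(l',v')\in I$ such that $(v,v')$ satisfies the constraints of the rule.
\end{itemize}
Theorem~\ref{thm:committee} follows from the next two lemmas.

\paragraph{From counter machines to linear systems.}

\begin{lemma}
From a two-counter machine $M$ one can compute a linear system that has a finite invariant if and only if $M$ halts.
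\end{lemma}

\begin{proof}
We use vectors $v=(u,x_1,y_1,x_2,y_2)$ and encode counter values $c=(c_1,c_2)$ by
\[
\code{c}=(1,c_1,c_1^2,c_2,c_2^2).
\]
Let $\st{inc}_j$ replace $(x_j,y_j)$ by $(x_j+u,\;y_j+2x_j+u)$, and let $\st{dec}_j$ replace it by $(x_j-u,\;y_j-2x_j+u)$. These linear maps increment and decrement $c_j$ in $\code c$. They increase the maximum norm by a factor of at most $4$. For $j\in\{1,2\}$ and $n\in\N$ put
\[
f_{j,n}(v)=y_j-(2n-1)x_j+n(n-1)u .
\]
Then $f_{j,n}(\code c)=(c_j-n)(c_j-n+1)\geq0$, and $f_{j,n+1}-f_{j,n}=-2x_j+2nu$. Call $v$ \emph{admissible} if $u\geq0$ and $f_{j,n}(v)\geq0$ for all $j$ and $n$. We need the following fact.

\begin{quote}
$(*)$\quad If $v^0$ and $v^1$ are admissible and $v^0+v^1=\mu\code c$, then both are nonnegative multiples of $\code c$.
\end{quote}

The forms $f_{j,c_j}$ and $f_{j,c_j+1}$ vanish on the sum and are nonnegative on both summands, so they vanish on both. Their difference gives $x_j=c_ju$, and then $f_{j,c_j}=0$ gives $y_j=c_j^2u$. This proves $(*)$.

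The system has dimension $10$, and unused coordinates are set to $0$. Its locations are the instructions of $M$, a copy $\hat\imath$ of each test instruction $i$, and a location $\st{chk}$. It starts at the first instruction with $v_0=\code{0,0}$. The halt instruction has no rules. The other rules are as follows, where an equation stands for two inequalities.
\begin{enumerate}
\item For $i$: ``increment $c_j$ and go to $i'$'', a rule from $i$ to $i'$ with $v'=\st{inc}_j(v)/4$.
\item For $i$: ``if $c_j=0$ go to $i'$, else decrement $c_j$ and go to $i''$'', a rule from $i$ to $\hat\imath$. It replaces $v$ by a pair $(v^0,v^1)$ with
\[
v^0+v^1=v,\qquad x_j(v^0)=0,\qquad x_j(v^1)\geq u(v^1).
\]
From $\hat\imath$, one rule leads to $i'$ with $v'=v^0/4$, and one leads to $i''$ with $v'=\st{dec}_j(v^1)/4$.
\item From each $\hat\imath$, for each $b\in\{0,1\}$ and each $j\in\{1,2\}$, a rule leads to $\st{chk}$. Its new vector is $\frac12(u,\;y_j+x_j,\;-2x_j)$, evaluated at $v^b$.
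\item At $\st{chk}$, with coordinates $(e,f,g)$, there is a loop with the constraints
\[
e\geq0,\quad f\geq0,\quad e'=e,\quad f'\leq f+g,\quad g'\leq g+2e .
\]
\end{enumerate}
Let $(i_t,c^t)$ be the configuration of $M$ at time $t$, and put $v_t=4^{-t}\code{c^t}$. All entries of $v_t$ lie in $[0,1]$.

Suppose that $M$ does not halt, and let $I$ be an invariant. We first show that $v^0$ and $v^1$ are admissible whenever $(\hat\imath,(v^0,v^1))\in I$. Apply rule~3 for $b$ and $j$, and then rule~4 $n$ times, staying in $I$. By induction the result satisfies
\[
2e=u(v^b),\qquad 2f\leq f_{j,n}(v^b),\qquad 2g\leq f_{j,n+1}(v^b)-f_{j,n}(v^b).
\]
Rule~4 can be applied once more, so $e\geq0$ and $f\geq0$. Hence $v^b$ is admissible.

We now show by induction that $(i_t,v_t)\in I$ for all $t$. Increments are immediate. At a test of $c_j$, both parts of $v_t$ are nonnegative multiples of $\code{c^t}$ by $(*)$. If $c^t_j>0$, then $x_j(v^0)=0$ forces $v^0=0$. If $c_j^t=0$, then $0=x_j(v^1)\geq u(v^1)$ forces $v^1=0$. In both cases one of the rules from $\hat\imath$ yields $(i_{t+1},v_{t+1})$. The vectors $v_t$ are distinct, so $I$ is infinite.

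Suppose that $M$ halts. Put into $I$ the finitely many pairs $(i_t,v_t)$, and the zero vector at every location. The zero vector is its own successor under every rule. At a test of $c_j$ at time $t$, add the split $(v_t,0)$ if $c_j^t=0$ and the split $(0,v_t)$ otherwise. It remains to handle rule~3 applied to $v_t=\mu\code c$, for either $j$. For this add at $\st{chk}$ the vectors
\[
\tfrac{\mu}{2}\bigl(1,\;(c_j-n)(c_j-n+1),\;-2(c_j-n)\bigr),\qquad 0\leq n\leq c_j .
\]
Their entries lie in $[-1,1]$, and the first is the result of rule~3. Under rule~4 each is followed by the next, and the last, $(\mu/2,0,0)$, by itself. So $I$ is a finite invariant.
\end{proof}

\paragraph{From linear systems to committees.}

\begin{lemma}
From a linear system one can compute an NFA that has a committee if and only if the system has a finite invariant.
\end{lemma}

\begin{proof}
Each resolver will carry a vector in $Z=\{-1,0,1\}^d$, and the committee will represent the mean of these vectors. Choose an integer $B\geq1$ with $|\varphi(z,z')|\leq B$ for all forms $\varphi$ of the system and all $z,z'\in Z$.

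The letters are the rules and the \emph{tests} $(\varphi,s)$ with $s\in[2B]$. The states are $p_0$, $\st{acc}$, $\st{rej}$, and all tuples $(\rho,z,z',t)$ with $\rho$ a rule, $z,z'\in Z$ and $t\in[2B]$. Only $\st{rej}$ is not in $F$. The \emph{current} location and vector of $p_0$ are $l_0$ and $v_0$. Those of $(\rho,z,z',t)$ are the target of $\rho$ and $z'$. The transitions are:
\begin{itemize}
\item On a rule $\rho$ that leaves the current location, with current vector $z$, go to any state $(\rho,z,z',t)$.
\item On a test $(\varphi,s)$ in a state $(\rho,z,z',t)$, where $\varphi$ belongs to $\rho$, go to $\st{acc}$ if
\begin{equation}\label{eq:test}
(t+s)\bmod 2B\;<\;B+\varphi(z,z'),
\end{equation}
and to $\st{rej}$ otherwise.
\item In all other cases go to $\st{acc}$.
\end{itemize}
For fixed $t$, exactly $B+\varphi(z,z')$ values of $s$ satisfy \eqref{eq:test}. The same holds with $s$ and $t$ exchanged.

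Let a committee of size $k$ be given. For a path $\pi$ of rules starting in $l_0$, let $v(\pi)$ be the mean of the current vectors of the members after $\pi$. Let $\rho$ extend $\pi$, and let $\varphi$ belong to $\rho$. Take the fraction of members that accept $\pi\rho(\varphi,s)$ and average it over $s$. By linearity the result is
\[
\frac{B+\varphi(v(\pi),v(\pi\rho))}{2B}.
\]
This is at least $1/2$, so $\varphi(v(\pi),v(\pi\rho))\geq0$. Hence the vectors $v(\pi)$, each with the last location of $\pi$, form an invariant. It is finite because all entries are multiples of $1/k$ in $[-1,1]$.

Conversely, let a finite invariant be given, and let $m$ be a common denominator of its entries. Write each of its vectors $v$ as the mean of vectors $z_i(v)\in Z$, $i\in[m]$: an entry $j/m$ of $v$ becomes the sign of $j$ for $i<|j|$, and $0$ for the other $i$. Then $z_i(v_0)=v_0$. Fix a successor in the invariant for each element and each rule leaving its location. This assigns a vector $v(\pi)$ to each path $\pi$.

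For $i\in[m]$ and $t\in[2B]$, let the resolver $r_{i,t}$ have current vector $z_i(v(\pi))$ after $\pi$, and let it always choose the last component $t$. Only words $\pi\rho(\varphi,s)$ as above can lead to $\st{rej}$. On such a word the fraction of accepting resolvers is again the displayed one, which is now at least $1/2$ by the choice of the successors.
\end{proof}

\section{Proof of Theorems}\label{sec:proofs}

\subsubsection*{Games with Two Stack Symbols}

For an NFA $\A=(P,\Sigma,p_0,\Delta,F)$ we define a safety game $\G(\A)$. Its stack alphabet is the disjoint union of $\Sigma$ and $\{0,1,\#\}$, and its initial state is $\st{new}$. Player~0 moves only where this is said explicitly, and his edges are unguarded skips.
\begin{itemize}
\item In $\st{new}$, Player~1 \emph{opens a round}. He pushes a bit of his choice, then pushes $\#$ twice, and arrives in $p_0$.
\item In $p\in P$, he may push a letter $a\in\Sigma$ and go to $(p,a)$. There Player~0 chooses a state in $\Delta(p,a)$.
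\item In $p\in P\setminus F$, Player~1 may also \emph{close the round} by skipping to $\st{new}$.
\item In every $p\in P$, he may also skip to $\st{back}$.
\item In $\st{back}$, a letter of $\Sigma$ is popped and the state is kept, or $\#$ is popped and the play goes to $\st{ask}$. There is a separate edge for each symbol, and none for $\bot$.
\item In $\st{ask}$, Player~0 names a bit. Then the second $\#$ and the bit below it are popped. If the two bits agree, the play returns to $\st{back}$. Otherwise it goes to a state of Player~0 without edges.
\end{itemize}
So Player~0 has to recall the bits of all rounds in reverse order, each while it is still covered by $\#$. He wins by keeping the bits on a stack of his own. Without a stack, he can only leave a trace of a bit by controlling the words on which its round can be closed.

\begin{lemma}\label{lem:encode}
If $\A$ has a committee, then Player~0 has a finite-state winning strategy in $\G(\A)$.
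\end{lemma}

\begin{proof}
Take a committee of size $k$ computed by a finite automaton, and list each member twice. Index the resulting committee as $r_{i,b}$ with $i\in[k]$ and $b\in\{0,1\}$. The set
\[
R(w)=\{(i,b)\mid r_{i,b}(w)\notin F\}
\]
has at most $k$ elements. A finite automaton can compute $R(w)$ from $w$. Since regular languages are closed under reversal, another one can compute it from $w^R$.

The strategy keeps an index in $[k]$, starting with $i_1=0$. In round $n$, with bit $b_n$, it stores $(i_n,b_n)$ and follows $r_{i_n,b_n}$. If the round is closed after the word $w_n$, then $(i_n,b_n)\in R(w_n)$. The new index $i_{n+1}$ is the rank of $(i_n,b_n)$ in $R(w_n)$, in lexicographic order and counted from $0$.

If Player~1 goes to $\st{back}$ during round $n$, the strategy knows $(i_n,b_n)$ and answers $b_n$. It then sees $w_{n-1}^R$ being popped and computes $R(w_{n-1})$. The element of rank $i_n$ in this set is $(i_{n-1},b_{n-1})$. It answers $b_{n-1}$ and continues in the same way, so all its answers are correct.
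\end{proof}

\begin{lemma}\label{lem:decode}
If Player~0 has an informed one-counter winning strategy in $\G(\A)$, then $\A$ has a committee.
\end{lemma}

\begin{proof}
Let $T$ be such a strategy, with state set $S$, and assume that $\A$ has no committee. We may assume that each transition of $T$ changes its counter by at most one. All histories below are consistent with $T$.

\emph{Different bits give different configurations.} Consider two histories that end in the same state, of the form $p$ or $(p,a)$, and whose stacks differ, but only in their bits. We claim that $T$ rests in different configurations after them. Otherwise let Player~1 go to $\st{back}$ at his next turn in both. Then $T$ receives the same input in both plays until it is asked for the topmost bit in which the stacks differ. It gives the same answer in both and loses one of them.

\emph{The number of bit strings is unbounded.} For a sequence of words $\bar w=(w_1,\dots,w_n)$, let $K(\bar w)$ be the number of histories that consist of $n$ closed rounds with these words. Such a history is determined by its bits, and $K=1$ for $n=0$. Each such history $h$ and each bit $b$ define a resolver $r_{h,b}$, namely the behaviour of $T$ in the next round if it is opened with $b$. We have
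\[
K(\bar w,w)=|\{(h,b)\mid r_{h,b}(w)\notin F\}| .
\]
If $K(\bar w)>0$, these $2K(\bar w)$ resolvers do not form a committee, so $K(\bar w,w)>K(\bar w)$ for some $w$. Hence $K$ is unbounded.

\emph{It grows exponentially.} For $s\in S$ define a resolver $r_s$ as follows. Run $T$ from state $s$ as if a round had just reached $p_0$, and treat its counter as positive throughout. If this run blocks, diverges or proposes an illegal move, continue with arbitrary legal moves. Put $R(w)=\{s\in S\mid r_s(w)\notin F\}$. Choose a finite set $W$ of words on which $R$ takes all its values, and let $L$ bound their lengths.

Consider the probability vectors $\lambda$ on $S$ with $\lambda(R(w))\leq1/2$ for all $w\in W$. They form a rational polytope. If it were nonempty it would contain a rational point, and clearing denominators would give a committee made of the $r_s$. So it is empty. By compactness there is $\delta>0$ such that every probability vector $\lambda$ satisfies $\lambda(R(w))\geq1/2+\delta$ for some $w\in W$.

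Given $\bar w$ with $K(\bar w)>0$, let $\lambda(s)$ be the fraction of the pairs $(h,b)$ for which $T$ rests in state $s$ on reaching $p_0$. Choose $w\in W$ for this $\lambda$. A pair $(h,b)$ with state $s$ satisfies $r_{h,b}(w)=r_s(w)$, unless the counter of $T$ is zero in that resting configuration or at some moment while $w$ is played.

To such an exceptional pair assign, for one such moment, the number of moves read since reaching $p_0$, the state of $T$, and the state of the game. Two pairs with the same data would come to rest in the same configuration, which the first step excludes. So there are at most $C=(2L+1)|S||Q|$ exceptional pairs, where $Q$ is the state set of $\G(\A)$. It follows that
\[
K(\bar w,w)\geq(1+2\delta)K(\bar w)-C .
\]
Start with some $\bar w$ such that $K(\bar w)\geq C/\delta$. Each further round can then multiply $K$ by at least $1+\delta$. After $m$ further rounds we have at least $(1+\delta)^m$ histories of length $O(m)$. Open one more round with bit $0$ in each. By the first step, $T$ is then in pairwise different configurations.

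However, a terminating sequence of $\varepsilon$-transitions raises the counter by at most $|S|$. Otherwise two of the last visits to the $|S|+1$ values above the starting value would have the same state, and the part between them would repeat forever. So $T$ has only $O(m)$ configurations after histories of length $O(m)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Apply Lemmas~\ref{lem:encode} and~\ref{lem:decode} to the NFA of Theorem~\ref{thm:committee}. This gives the theorem except for the size of the stack alphabet.

Encode the stack symbols by binary words of equal length. Replace each push by a chain of pushes. In a state with pop edges the move is determined by the top symbol, so we can replace these edges by a binary tree of forced pops. Player~0 has no choices inside the chains and trees. A finite-state strategy for $\G(\A)$ therefore gives one for the new game. Conversely, all that an informed strategy sees during the simulation of a move is determined by the original edge and the new top symbol in $\G(\A)$. So an informed one-counter strategy for the new game gives one for $\G(\A)$.
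\end{proof}

\subsubsection*{One-Counter Games}

Let $\G$ be a one-counter parity game. For $N\geq2$ we define a finite game $\G_N$ in which the counter is replaced by an \emph{estimate}. This is a set of the form $\{\ell\}$ or $\ell+N\N$, with $\ell\in[2N]$. The initial estimate is $\{0\}$.

At an estimate $X$, Player~1 may use an edge if some value in $X$ satisfies its guard. Player~0 may use it if all values in $X$ do. If the edge has effect $j$, put
\[
Y=\{n+j\mid n\in X\text{ satisfies the guard}\}.
\]
If $\min Y<2N$, the new estimate is $Y$. Otherwise $\min Y=2N$; the move is then an \emph{overflow}, and the new estimate is $N+N\N$, which contains $Y$. A move with a positive guard at the estimate $N\N$ is an \emph{underflow}. It leads to the minimum $N+j<2N$. Every move that is neither an overflow nor an underflow changes the minimum by exactly $j$.

A play of $\G_N$ is \emph{spurious} if it has infinitely many underflows and only finitely many overflows. Player~0 wins an infinite play of $\G_N$ if it is spurious or satisfies the parity condition. As before, a player who cannot move loses.

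This winning condition can be turned into a parity condition. Let the priorities lie in $[k]$ with $k$ even. Record the least priority $m$ seen since the previous overflow, including the current move. Give a move of priority $c$ the new priority $m$ if it is an overflow, $k$ if it is an underflow, and $k+2+c$ otherwise. The least new priority seen infinitely often is even exactly if Player~0 wins. Parity games are positionally determined \cite{EJ}. So if Player~0 wins $\G_N$, he has a finite-state winning strategy there, of size polynomial in $|\G|$ and $N$.

\begin{lemma}\label{lem:approx}
Every winning strategy in $\G_N$ is winning in $\G$. Every finite-state winning strategy in $\G$ is winning in $\G_N$ for some $N\geq2$.
\end{lemma}

\begin{proof}
Let $\sigma$ win $\G_N$. Along a play of $\G$ consistent with $\sigma$, the counter value $n$ always lies in the estimate $X$. So the moves of Player~1 are allowed in $\G_N$, and the moves of $\sigma$ are executable in $\G$. The natural number $n-\min X$ falls by $N$ at each underflow and rises only at overflows. Hence the play is not spurious, and if it is infinite it satisfies the parity condition.

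Now let $\sigma$ be a finite-state winning strategy in $\G$. Let $\Pi$ be the finite product of the state graph of $\G$ with $\sigma$, where at states of Player~0 only the proposed edge is kept. Its edges inherit guards, effects and priorities, and we write $|\Pi|$ for its number of vertices.

For vertices $p,p'$ and $c\in[k]\cup\{\infty\}$, let $V(p,p',c)$ be the set of all $n$ such that some path from $p$ to $p'$ with least priority $c$ is executable from counter value $0$ and ends with value $n$. Here $c=\infty$ stands for the empty path. In a pushdown system, the stack contents reachable in a given state form a regular language \cite{Buchi}. Recording the least priority in the state shows that the sets $V(p,p',c)$ are ultimately periodic. Choose $N>|\Pi|$ such that each of these sets $V$ satisfies
\begin{equation}\label{eq:period}
n\in V\iff n+N\in V\qquad\text{for all }n\geq N .
\end{equation}

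\emph{Claim.} Suppose that a path of $\Pi$ from $p$ to $p'$ with least priority $c$ is allowed in $\G_N$ from the estimate $\{0\}$, and leads to the estimate $X$. Then $X\subseteq V(p,p',c)$.

This follows by induction on the path. The induction hypothesis gives $Y\subseteq V(p,p',c)$ for the set $Y$ of the last move. If this move is an overflow, then $2N\in Y$, and \eqref{eq:period} gives $N+N\N\subseteq V(p,p',c)$.

Thus, after a history of $\G_N$ consistent with $\sigma$, every value in the estimate is attained by a consistent history of $\G$ that ends in the same vertex of $\Pi$. In particular, the edge proposed by $\sigma$ is executable for all these values, so it is allowed in $\G_N$.

Let $\pi$ be an infinite play of $\G_N$ that is consistent with $\sigma$ and not spurious. We construct a play of $\G$, consistent with $\sigma$, in which the least priority seen infinitely often is the same as in $\pi$. This priority must then be even.

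\emph{Case 1: $\pi$ has infinitely many edges with a zero guard.} Cut $\pi$ before each of them. Such an edge has the same result at every estimate containing $0$. So each piece can be regarded as starting at $\{0\}$, and it ends at an estimate containing $0$. By the claim we can replace each piece by a path with the same end vertices and the same least priority that is executable from $0$ to $0$. The concatenation of these paths is the required play.

\emph{Case 2: $\pi$ has finitely many zero guards and finitely many overflows.} As $\pi$ is not spurious, some suffix has no underflows or overflows. This suffix is executable from the minimum of its first estimate. By the claim, this value is attained by a history of $\G$ that ends in the right vertex.

\emph{Case 3: $\pi$ has finitely many zero guards and infinitely many overflows.} Between two consecutive overflows, consider the last moment at which the minimum of the estimate is at most $N+1$. No underflow occurs between this moment and the second overflow. So the moves from there up to and including that overflow have total effect at least $N-1\geq|\Pi|$. Among the first visits to the relative heights $0,\dots,N-1$, two occur at the same vertex. This gives a cycle of $\Pi$ with positive effect.

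Hence $\pi$ has a suffix $\pi_0z_1\pi_1z_2\cdots$ that starts just after an overflow and has no zero guards, and in which each $z_i$ is a cycle with positive effect. A finite path without zero guards is executable from any value that is at least its length. By the claim we can reach the start of the suffix in $\G$ with a value of at least $|\pi_0z_1|$. We then follow the suffix, repeating each $z_i$ at least once and until the value is at least $|\pi_iz_{i+1}|$. This play sees the same priorities infinitely often as $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
By Lemma~\ref{lem:approx} we have to decide whether Player~0 wins $\G_N$ for some $N\geq2$. We use two facts about two-way alternating parity automata on $\omega$-words. Each has an equivalent nondeterministic one-way parity automaton with exponentially many states \cite{Vardi}, and their emptiness problem is in PSPACE \cite{Serre}.

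We build such an automaton, of polynomial size, that accepts exactly the words ${\vdash}\,a^N{\dashv}^{\,\omega}$ with $N\geq2$ for which Player~0 wins $\G_N$. One branch checks the form of the input, and another simulates $\G_N$. For the current estimate $X$, the head is on the letter $a$ with number $(\min X)\bmod N$, counting from $0$. The state records the state of $\G$, whether $X$ is a singleton, whether $\min X\geq N$, the value $m$, and the new priority of the last move.

By looking at the neighbouring cells, the automaton detects the residues $0$ and $N-1$. It can thus determine the allowed edges and recognise overflows and underflows. To pass between these two residues it walks across the block of $a$'s. Choices of Player~0 are disjunctions, choices of Player~1 are conjunctions, and auxiliary states get the largest priority.

This gives membership in PSPACE. If some $N$ is accepted, then removing loops from a run of the one-way automaton shows that an at most exponential $N$ is accepted. This gives the bound on the strategy.

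For informed strategies, insert before each state $q$ a state of Player~1 with the same priority. Give it two skip edges to $q$, one with a zero guard and one with a positive guard. Finite-state strategies in this game correspond to informed ones in $\G$.

For hardness we use that nonemptiness of alternating finite automata over a one-letter alphabet is PSPACE-complete \cite{Holzer,JS}. Given such an automaton, let Player~0 first increment the counter as often as he likes and then move to its initial state. A state $s$ of the automaton belongs to Player~1 if it is accepting, and to Player~0 otherwise. Its only edge decrements the counter and leads to the transition formula of $s$. There Player~0 resolves disjunctions and Player~1 resolves conjunctions. All priorities are $1$.

From $(s,n)$, Player~0 wins exactly if the word of length $n$ is accepted from $s$. So he wins the game exactly if the language is nonempty. A winning strategy then has only finitely many consistent histories, so it can be taken finite-state.
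\end{proof}

\subsubsection*{Blind and Visibly One-Counter Games}

\begin{proof}[Proof of Corollary~\ref{cor:formats}]
In a blind game, merge each transition for counter zero with its copy for a positive counter into one unguarded edge. The remaining transitions get positive guards. Transitions that add more than one to the counter are split into forced edges. By determinism, the edges leaving a state now have distinct letters, and an $\varepsilon$-edge is the only edge of its state. So a finite automaton can recover the edges from the letters.

A blind strategy makes at counter zero only transitions that it also makes at a positive counter. Until it blocks, it therefore behaves like the finite automaton obtained by deleting its counter. Conversely, every finite-state strategy is blind. So the first problem reduces to Theorem~\ref{thm:counter}.

In a visibly game, calls and internal letters give unguarded edges. A return gives a pop edge, a skip edge with a zero guard, or both. If both exist at a state of Player~0, let him choose the letter first, and let Player~1 then take the executable edge.

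The counter of a visibly strategy always equals the counter of the game. The strategy consults it only on returns, where it learns precisely which of the two edges is taken. Hence visibly strategies and finite-state strategies that read edges simulate each other, and Theorem~\ref{thm:counter} applies again. If visibly strategies are allowed to test their counter at all times, we use the version for informed strategies instead.

In the game of the hardness proof only pop edges are guarded. With one letter for each edge, it is both blind and visibly one-counter. It is won with a finite-state strategy whenever it is won at all, so both problems are PSPACE-hard.
\end{proof}

\subsubsection*{Stair Parity Games}

The game for Theorem~\ref{thm:stair} is given by the following table. It starts in $\st{hub}$, and only pop edges are guarded.

\begin{center}
\begin{tabular}{c|c|c|l}
state & player & priority & edges\\ \hline
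$\st{hub}$ & 1 & 3 & push to $g_0$;\ \ skip to $\st{ask}$\\
$\st{ask}$ & 0 & 3 & skip to $\st{yes}$;\ \ skip to $\st{no}$\\
$\st{yes}$ & 1 & 2 & push to $g_1$;\ \ pop to $g_2$\\
$\st{no}$ & 1 & 2 & push to $\st{hub}$;\ \ pop to $\st{hub}$\\
$g_i$ $(i=0,1,2)$ & 1 & $i$ & skip to $\st{hub}$
\end{tabular}
\end{center}

Between two visits to $\st{hub}$, Player~1 performs one of three \emph{actions}. In action $a$ he pushes at once. In action $b$ he asks, receives an answer, and pushes. In action $r$ he asks, receives an answer, and pops. A push opens a \emph{frame}, and the matching pop closes it. A frame that is never closed is \emph{permanent}, and so is the bottom level. The steps of a play are the positions at which the current frame is permanent.

Every play splits uniquely into \emph{blocks}. A block is either an action that opens a permanent frame, or the sequence of actions from the opening to the closing of a frame that lies directly on a permanent one. Its \emph{value} is the least priority at its steps:

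\begin{center}
\begin{tabular}{l|l}
block & value\\ \hline
permanent frame opened by $a$ & $0$\\
permanent frame opened by $b$ & $1$ if the answer in this $b$ is $\st{yes}$, else $2$\\
closed frame opened by $a$ & $2$ if the answer in the closing $r$ is $\st{yes}$, else $3$\\
closed frame opened by $b$ & $2$
\end{tabular}
\end{center}

Player~0 wins a play exactly if the least value that occurs infinitely often is even.

Suppose that he answers $\st{yes}$ exactly when the current frame was opened by $a$. This can be done with two stack symbols. The value $3$ then never occurs. The value $1$ occurs only for a permanent frame lying directly on a permanent frame opened by $a$. So if $1$ occurs infinitely often, then so does $0$, and this strategy is winning.

For the lower bound, let $H$ be the set of words over $\{a,b,r\}$ in which no prefix has more letters $r$ than other letters. Let $D\subseteq H$ be the set of those words that close all frames they open. For a fixed strategy and $w\in H$, let $ans(w)$ be the answer given if Player~1 asks after the actions $w$.

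\begin{lemma}\label{lem:pattern}
For every winning strategy and every $m$ there is $w\in H$ with the following property. If Player~1 plays $wz$ with $z\in H$, and then plays $r$ until the counter is zero, the answers in these final actions contain the factor $\st{no}^m\,\st{yes}$.
\end{lemma}

\begin{proof}
There is $v\in D$ such that $ans(vau)=\st{yes}$ for all $u\in D$. Otherwise Player~1 could forever append words $aur$ with $u\in D$ whose last answer is $\st{no}$. All blocks of this play would have value $3$.

Let $U=(D\cup\{b\})^*$. There is $v'\in U$ such that $ans(vav'u)=\st{no}$ for all $u\in U$. Otherwise Player~1 could, after $va$, forever append words $ub$ with $u\in U$ whose last answer is $\st{yes}$. In this play the value $1$ would occur infinitely often, and the value $0$ only once.

Take $w=vav'b^m$, and let $z\in H$ leave $t$ frames open. For $0\leq j\leq m$ we have $b^mzr^{t+j}\in U$, so $ans(wzr^{t+j})=\st{no}$. For some $t'\geq t+m$ we have $v'b^mzr^{t'}\in D$, so $ans(wzr^{t'})=\st{yes}$. The counter is still positive at that point, so this answer is given in one of the final actions.
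\end{proof}

From now on we allow a pushdown strategy to start in any fixed configuration.

\begin{lemma}\label{lem:nonempty}
For every winning pushdown strategy $T$ there is $w\in H$ such that the stack of $T$ is nonempty after $w$ and stays nonempty while Player~1 continues with any $z\in H$.
\end{lemma}

\begin{proof}
For a state $s$ of $T$ and a state $q$ of the game, consider the following experiment. Start $T$ in $(s,\bot)$ and the game in $q$. Let Player~1 always ask in $\st{hub}$ and always pop after an answer, ignoring the counter of the game.

This is a computation of a deterministic pushdown machine without input. If it is infinite, two of its steps have the same state and top symbol, and the part between them repeats forever. So the sequence of answers is finite or ultimately periodic. There are finitely many experiments, so for some $m$ none of these sequences contains $\st{no}^m\,\st{yes}$.

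Take $w$ from Lemma~\ref{lem:pattern} for $m+1$. Suppose that the stack of $T$ is empty after $w$, or at some moment during a continuation $z\in H$. From this moment on let Player~1 play as in the experiment, until the counter is zero. The resulting actions are $wz'r\cdots r$ for a prefix $z'$ of $z$. All answers in the final actions $r$, except possibly the first, are given after that moment. So $\st{no}^m\,\st{yes}$ occurs in an experiment, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stair}]
It remains to exclude layered winning strategies. We use induction on the number $d$ of stack symbols. The case $d=0$ contradicts Lemma~\ref{lem:nonempty}.

Let $T$ be winning with stack contents in $A_d^*\cdots A_1^*\bot$, where $d\geq1$, and take $w$ from Lemma~\ref{lem:nonempty}. The behaviour of $T$ after $w$, on continuations in $H$, is again a winning strategy, because prefixing a play by $w$ only adds finitely many blocks. On these continuations $T$ never sees $\bot$. So whenever its stack contains none of $A_2,\dots,A_d$, the top symbol is $A_1$.

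Delete all symbols $A_1$ from the stack and from the words that $T$ pushes, and let the machine act on $\bot$ as $T$ acts on $A_1$. The new machine computes the same winning strategy and is layered with $d-1$ symbols. This contradicts the induction hypothesis.
\end{proof}

\begin{remark}
Theorem~9(4) of \cite{Fri} asserts that one-counter stair parity games are determined with one-counter strategies. Theorem~\ref{thm:stair} shows that this is false. The proof in \cite{Fri} uses strategy trees, which fix the choices for each state and stack content. It thus assumes that stair parity games are positionally determined. Our game has no positional winning strategy. If the answer at some height $n\geq1$ is $\st{no}$, Player~1 wins by $a^{n-1}(ar)^\omega$, and otherwise he wins by $b^\omega$. The example does not affect the statements of \cite{Fri} for ordinary parity conditions, and it does not contradict those for formats with arbitrary stack alphabets.
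\end{remark}

\section{Conclusion}

For parity games in which the strategy sees all transitions, the size of the stack alphabet determines whether the existence of a finite-state winning strategy is decidable. With one symbol, the estimates of $\G_N$ and a small record of priorities are all that such a strategy needs to store, and the problem is PSPACE-complete. With two symbols the stack of the game can serve as a storage medium, and the problem is undecidable even for safety conditions. Under a stair condition, a game with a single counter can already force the strategy to keep a stack that is not layered.

We leave two questions open. The first is whether the existence of a finite-state winning strategy is decidable for one-counter stair parity games. Our proof of Theorem~\ref{thm:counter} does not cover them, since the path replacements in Lemma~\ref{lem:approx} may change the steps of a play. The second concerns general pushdown games. In $\G(\A)$, Player~0 never operates the stack, but his choices restrict what Player~1 can write on it. Is the problem decidable when he has no influence on the stack at all?

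\begin{thebibliography}{99}

\bibitem{ALM} R.~Alur, S.~La Torre, P.~Madhusudan. Modular strategies for recursive game graphs. \emph{Theoretical Computer Science} 354, 2006.

\bibitem{BMZ} P.~Baumann, R.~Meyer, G.~Zetzsche. Regular separability in B\"uchi VASS. \emph{STACS} 2023. arXiv:2301.11242.

\bibitem{BQS} B.~Bollig, K.~Quaas, A.~Sangnier. The complexity of flat freeze LTL. \emph{CONCUR} 2017.

\bibitem{Buchi} J.~R.~B\"uchi. Regular canonical systems. \emph{Archiv f\"ur mathematische Logik und Grundlagenforschung} 6, 1964.

\bibitem{BL} J.~R.~B\"uchi, L.~H.~Landweber. Solving sequential conditions by finite-state strategies. \emph{Transactions of the AMS} 138, 1969.

\bibitem{Church} A.~Church. Logic, arithmetic, and automata. \emph{Proceedings of the International Congress of Mathematicians 1962}, 1963.

\bibitem{CL} W.~Czerwi\'nski, S.~Lasota. Regular separability of one counter automata. \emph{Logical Methods in Computer Science} 15(2), 2019. arXiv:1701.02808.

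\bibitem{EJ} E.~A.~Emerson, C.~S.~Jutla. Tree automata, mu-calculus and determinacy. \emph{FOCS} 1991.

\bibitem{Fri} W.~Fridman. Formats of winning strategies for six types of pushdown games. \emph{GandALF} 2010. arXiv:1006.1415.

\bibitem{HK} E.~Hazard, D.~Kuperberg. Explorable automata. \emph{CSL} 2023.

\bibitem{Holzer} M.~Holzer. On emptiness and counting for alternating finite automata. \emph{Developments in Language Theory} 1995.

\bibitem{JS} P.~Jan\v{c}ar, Z.~Sawa. A note on emptiness for alternating finite automata with a one-letter alphabet. \emph{Information Processing Letters} 104, 2007.

\bibitem{LMS} C.~L\"oding, P.~Madhusudan, O.~Serre. Visibly pushdown games. \emph{FSTTCS} 2004.

\bibitem{LR} C.~L\"oding, S.~Repke. Regularity problems for weak pushdown $\omega$-automata and games. \emph{MFCS} 2012.

\bibitem{Minsky} M.~L.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

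\bibitem{Mon} D.~Monniaux. On the decidability of the existence of polyhedral invariants in transition systems. \emph{Acta Informatica} 56, 2019.

\bibitem{PPS} S.~Paul, D.~Purser, S.~Schewe, Q.~Tang, P.~Totzke, D.-D.~Yen. Resolving nondeterminism by chance. \emph{CONCUR} 2025. arXiv:2504.10234.

\bibitem{Serre} O.~Serre. Parity games played on transition graphs of one-counter processes. \emph{FoSSaCS} 2006.

\bibitem{Vardi} M.~Y.~Vardi. Reasoning about the past with two-way automata. \emph{ICALP} 1998.

\bibitem{Wal} I.~Walukiewicz. Pushdown processes: games and model checking. \emph{CAV} 1996.

\end{thebibliography}

\end{document}
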